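# How Many Tasks Does It Take to Learn a World Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Chen (2025) proved that a multi-task learner with a low-degree bias recovers $d$ Boolean latent variables, provided that there are infinitely many tasks and some of them are linear. We remove both requirements. We first determine exactly which task degrees allow recovery, settling their conjecture that linear tasks are dispensable. We then show that for every odd degree $k\le d/2$, $(1+o(1))d^2$ tasks of sufficient finite precision are enough for this learner, and are necessary in the worst case. Even with coefficients $\pm1$, $O(d^2)$ tasks suffice. Degree $d/2$ marks a phase transition: at degree $\alpha d$ with $\alpha>1/2$ and polynomial precision, every learner needs exponentially many tasks, and we determine the exponent. The main tool is a stability theorem for the automorphism group of Reed–Muller codes that is optimal up to a constant factor.

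## 1. Introduction

A model trained on many tasks may come to represent the variables that generated its data. What must the tasks look like for this to happen, and how many are needed?

Zhang et al. (2025) study this question in a Boolean model, where the learner minimizes the total degree of a shared representation and of task-specific heads. Their main theorem (Theorem 4.8) assumes that every degree $1,\dots,d$ is sampled with positive probability. It concludes that, as the number of tasks tends to infinity, the minimizer recovers the latents up to negations and permutations.

That theorem leaves two issues open. First, its proof obtains uniqueness from the degree-1 tasks, which essentially reveal the latents. The authors conjecture that these tasks can often be omitted. Second, it gives no bound on the number of tasks. There are $(2^d)!$ competing invertible representations, so a direct union bound calls for exponentially many.

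Our **goal** is to resolve both issues for the same learner. Our **main contributions** are:

1. In Section 4.1, we show that recovery is possible if and only if the sampled degrees include one that is at most $d-2$ and an odd one that is at most $d-1$.
2. In Section 4.2, we prove a finite-task guarantee for arbitrary mixtures of degrees, and a lower bound that matches it to first order for degrees up to $d/2$.
3. In Section 4.3, we establish the phase transition at degree $d/2$.
4. In Section 4.4, we show that recovery stays exact under small errors in the labels and in the fit.

| Tasks of one odd degree $k$ | Tasks needed, for the worst generating map |
|---|---|
| $k\le d-2$, continuous coefficients | between $d^2-2d+1$ and $d^2-d+1$ |
| $k\le d/2$, coefficients $\pm1$ | $\Theta(d^2)$ |
| $k\le d/2$, uniform with $3d$-bit values | $(1+o(1))d^2$ |
| $k\sim\alpha d$ with $\frac12<\alpha<1$, uniform with $3d$-bit values | $\Theta_\alpha\big(2^d/\binom dk\big)$ |

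## 2. Formulation of the Problem

We use the framework of Zhang et al. (2025). Logarithms are in base 2.

**Definition 2.1 (Data and tasks).** Latent vectors range over all of $\mathcal Z=\{\pm1\}^d$. They are observed through an unknown injection $\psi:\mathcal Z\to\{\pm1\}^m$ with image $\mathcal X$. A *task* is a function $h=f\circ\psi^{-1}$ with $f:\mathcal Z\to\mathbb R$. A *learner* is a possibly randomized rule that maps the tables of $h_1,\dots,h_n$ on $\mathcal X$ to a representation $\Phi:\mathcal X\to\mathcal Z$.

Two groups of bijections of $\mathcal Z$ will appear. Put $z_0=1$, and let $\mathcal B^+$ consist of the maps
$$T(z)_j=\pm z_{\sigma(0)}z_{\sigma(j)}\qquad(j\in[d]),$$
where $\sigma$ is a permutation of $\{0,\dots,d\}$. The maps with $\sigma(0)=0$ form the group $\mathcal B$ of negations and permutations, which has index $d+1$ in $\mathcal B^+$. An example in $\mathcal B^+\setminus\mathcal B$ is
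$$\tau(z)=(z_1,\;z_1z_2,\;\dots,\;z_1z_d).$$

**Definition 2.2 (Learning the world model).** A representation $\Phi$ *learns the world model up to* a set of maps $\mathcal T$ if $\Phi\circ\psi\in\mathcal T$. When $\mathcal T$ is not named, it is $\mathcal B$.

## 3. Complexity Measures and Task Distributions

Write $\deg f$ for the degree of the real multilinear polynomial representing $f$. For a function on $\mathcal X$, the degree is the least degree of an extension to $\{\pm1\}^m$. The learner of Zhang et al. minimizes the *realization degree*:
$$\min_{\Phi,\,g_1,\dots,g_n}\ \sum_{j=1}^d\deg\Phi_j+\sum_{i=1}^n\deg g_i\qquad\text{subject to}\quad g_i\circ\Phi=h_i\ \text{ for all } i.\tag{1}$$
A *minimizer* always means a minimizer of (1).

Let $\mathcal F_k$ be the space of real functions on $\mathcal Z$ of degree at most $k$. Its dimension is $D_k=\binom d{\le k}$, and its codimension is $R_k=2^d-D_k$. A *$k$-degree task* is one with $f\in\mathcal F_k$. Zhang et al. sample such tasks uniformly, regarding $\mathcal F_k$ as finite because of machine precision. We make that convention explicit.

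**Definition 3.1 (Uniform tasks).** Fix a finite set $A\subset\mathbb R$ with $|A|\ge2$. A *uniform* $k$-degree task has $f$ uniform on the set $\Omega_k$ of $A$-valued members of $\mathcal F_k$. It is a *$b$-bit* task if $A=\{0,\dots,2^b-1\}$.

Our finite-task guarantee uses only one property of the task distribution.

**Definition 3.2 (Spread).** A random $f\in\mathcal F_k$ is *$\beta$-spread* if $\Pr[f\in W]\le2^{-\beta c}$ for every $c$ and every linear subspace $W\subseteq\mathcal F_k$ of codimension $c$.

**Lemma 3.3.**

(i) A distribution with a density on $\mathcal F_k$ is $\beta$-spread for every $\beta$.

(ii) If the $D_k$ Fourier coefficients of $f$ are independent, and none takes any single value with probability above $2^{-\beta}$, then $f$ is $\beta$-spread.

(iii) If $b\ge2\log D_k+6$, a uniform $b$-bit $k$-degree task is $(b-2\log D_k-5)$-spread.

## 4. Theoretical Analysis

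We first ask which degrees identify the latents, and then how many tasks are needed. The proofs are in Appendix C.

### 4.1 Which Degrees Identify the World Model

**Theorem 4.1 (Exact criterion).** Let $d\ge3$, and let $p$ be a distribution on $[d]$ with support $K$. Sample tasks independently by drawing $k\sim p$ and then a uniform $k$-degree task.

(i) If $K$ contains some $k\le d-2$, then almost surely, for all large $n$, every minimizer learns the world model up to $\mathcal B^+$.

(ii) If $K$ also contains an odd $k'\le d-1$, possibly equal to $k$, then the same holds with $\mathcal B$ in place of $\mathcal B^+$.

(iii) If either condition fails, then for every $\psi$ there is a $\psi'$ with the following property. For every $n$, every learner fails to learn the world model with probability at least $1/2$ under one of $\psi,\psi'$.

In particular, take $p_1=0$ and $p_2,\dots,p_d>0$. The conclusion of Zhang et al. then holds for all $d\ge4$, so their counterexample, which is $\tau$ in dimension 3, has no analogue in higher dimensions. For $d\ge5$, cubic tasks alone suffice. On the other hand, tasks of even degree never exclude $\tau$.

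### 4.2 How Many Tasks Are Needed

Put $\ell_k=\min\{d,2k+2\}$, and define
$$\rho_k=2^{\ell_k}\Big/\binom{\ell_k-3}{k-1}\quad(1\le k\le d-2),\qquad\rho_{d-1}=\rho_d=2^d.$$
For $k\le d/2$ this binomial coefficient is a central one, so $\rho_k=O(\sqrt k)$.

**Theorem 4.2 (World model learning from finitely many tasks).** Let $d\ge4$, $\beta\ge1$ and $0<\delta<1$. Fix $k_1,\dots,k_n\in[d]$, and let the $f_i\in\mathcal F_{k_i}$ be independent and $\beta$-spread. Let $K=\{k_1,\dots,k_n\}$ and $n_k=|\{i:k_i=k\}|$. Let $n_{\rm odd}$ be the number of $i$ for which $k_i$ is odd and at most $d-2$. Suppose that
$$n_{\rm odd}>d^2-d+2^{-\beta/2}\Big(\frac43n+2n_d\Big)+\frac{100}\beta\sum_{k\in K}\Big(d(k+\rho_k)+\log\frac1\delta\Big).\tag{2}$$
Then with probability at least $1-\delta$, simultaneously for all $\psi$, every minimizer learns the world model.

If (2) holds with $\sum_{k\le d-2}n_k$ on the left, the same conclusion holds up to $\mathcal B^+$.

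The leading term $d^2$ cannot be reduced by any choice of tasks.

**Theorem 4.3 (Quadratic lower bound).** For each $d\ge3$ there is a $\psi$, with $m=d$, such that no minimizer learns the world model whenever fewer than $(d-1)^2$ of the numbers $\deg f_i$ are odd.

**Corollary 4.4.** In each of the following cases, every minimizer learns the world model, for every $\psi$.

(i) Almost surely, if all tasks have densities and $n_{\rm odd}\ge d^2-d+1$.

(ii) With probability at least $1-2^{-d^2}$, given $Cd^2$ tasks of one odd degree $k\le d/2$ with independent uniform $\pm1$ Fourier coefficients. Here $C$ is an absolute constant.

(iii) With probability $1-o(1)$ as $d\to\infty$, given $(1+\varepsilon)d^2$ uniform $b$-bit tasks of one odd degree $k\le d/2$. Here $\varepsilon>0$ is fixed and $b-2\log D_k\to\infty$.

(iv) With probability $1-o(1)$, given $(1+\varepsilon)d^2/q$ uniform $b$-bit tasks with degrees drawn from $p$. Here $b/d\to\infty$, the distribution $p$ is supported on $[1,d/2]$, and its mass $q$ on odd degrees is bounded away from zero.

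In (iii) and (iv), replacing $1+\varepsilon$ by $1-\varepsilon$ makes the success probability $o(1)$ for the map $\psi$ of Theorem 4.3.

We add three remarks.

- The tasks need not span $\mathcal F_k$. For $k\ge3$ and large $d$, the span of $O(d^2)$ generic $k$-degree tasks contains no nonzero function of degree at most 1. The latents therefore cannot be obtained as linear combinations of the labels.
- Part (i) needs only the symmetry classification behind Theorem 4.1 and a genericity argument. Finite precision is the harder case, because one task can be consistent with a wrong representation with positive probability.
- We handle finite precision by counting wrong representations according to how many linear constraints they impose on a task. The count rests on Lemma C.5: an injection of the $\ell$-cube that preserves all but $c$ dimensions of the polynomials of degree at most $k$ is affine over $\mathbb F_2$, outside a fraction $24c/\binom{\ell-3}{k-1}$ of the points.

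### 4.3 A Phase Transition at Degree $d/2$

Beyond $d/2$, the quantity $\rho_k$ grows quickly. The next result shows that this growth reflects a lack of information, which affects every learner.

**Theorem 4.5 (High-degree tasks).** Let $d\ge4$ and $b\ge2d+1$. Let $\psi$ be a uniformly random permutation of $\mathcal Z$. Independently, sample uniform $b$-bit tasks of degrees $k_1,\dots,k_n$. Any learner learns the world model with probability at most
$$2^{\,(b+d+1)\sum_iR_{k_i}\,-\,(d-2)2^d}.$$

Let $n^*$ be the least number of uniform $b$-bit $k$-degree tasks such that, for every $\psi$, all minimizers learn the world model with probability at least $2/3$.

**Corollary 4.6.** Let $d$ be large, let $b\ge3d$, and let $k$ be odd with $d/2<k\le d-2$. Up to absolute constants,
$$d^2+\frac{d\,2^d}{b\,R_k}\ \lesssim\ n^*\ \lesssim\ d^2+\frac{d\,2^d}{b\binom{d-3}{k-1}}.$$
The two sides always differ by a factor $O(d)$. If $k/d\to\alpha\in(1/2,1)$, then
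$$n^*=\Theta_\alpha\bigg(d^2+\frac{d\,2^d}{b\binom dk}\bigg).$$

Thus, for odd $k\le d-2$ and $3d\le b\le d^{O(1)}$, polynomially many tasks suffice exactly when $k\le d/2+O(\sqrt{d\log d})$. By Corollary 4.4(i), the transition disappears at infinite precision.

### 4.4 Inexact Labels and Inexact Fits

**Theorem 4.7 (Robustness).** Suppose that the $D_{k_i}$ Fourier coefficients of each $f_i$ are independent, with densities bounded by 1. Let an adversary replace each $h_i$ by $\tilde h_i$ with $\|\tilde h_i-h_i\|_\infty\le\varepsilon$. Relax the constraints in (1) to $\|g_i\circ\Phi-\tilde h_i\|_\infty\le\varepsilon$. Then Theorem 4.2 holds for the relaxed problem with
$$\beta=\log(1/\varepsilon)-2\max K-4,$$
provided that this number is at least 1.

For example, $O(d^2)$ cubic tasks with standard Gaussian coefficients give exact recovery at $\varepsilon=2^{-11}$, for every $d\ge5$.

## 5. Algorithmic Implications

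**Choice of tasks.** In Corollary 4.4(iv), the threshold depends on the degree distribution only through its odd mass. To first order, a task of odd degree near $d/2$ is worth as much as a linear one.

**Regularizing the encoder.** The term $d^2$ arises because a wrong encoder can be cheaper than the right one. If the encoder term in (1) is given weight $\lambda\ge0$, the proof of Theorem 4.2 replaces $d^2-d$ in (2) by $\lambda(d^2-d)$. For $\lambda\le d^{-2}$, a single generic task of odd degree at most $d-2$ then suffices.

## 6. Limitations and Future Work

Like the theorem they improve, our results concern global minimizers, fully observed task tables, and representations with exactly $d$ bits. They give no efficient algorithm and do not analyze gradient descent.

Three questions remain open. (i) Theorem 4.1 covers Boolean-valued tasks, but our finite-task bounds for uniform tasks require $b\ge2\log D_k+6$. (ii) Corollary 4.6 leaves a gap of up to $O(d)$ when $k/d$ tends to $1/2$ or to $1$. (iii) Theorem 4.7 treats uniformly bounded errors, and we have no analogue for mean squared error.

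## References

- I. Ben-Eliezer, R. Hod and S. Lovett. Random low degree polynomials are hard to approximate. *Computational Complexity*, 2012.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- S. De Winter and M. Korb. Weak isometries of the Boolean cube. arXiv:1411.3432, 2014.
- J. Fournier. Sharpness in Young's inequality for convolution. *Pacific J. Math.*, 1977.
- A. Golovnev, Z. Guo, P. Hatami, S. Nagargoje and C. Yan. Hilbert functions and low-degree randomness extractors. arXiv:2405.10277, 2024.
- J. Gutheil, S. Hitzginger and R. Legenstein. Winner-take-all bottlenecks enforce disentangled symbolic representations in multi-task learning. arXiv:2605.22472, 2026.
- T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- P. Keevash and B. Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM J. Discrete Math.*, 2005.
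- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- Z. Miller and M. Perkel. A stability theorem for the automorphism groups of powers of the $n$-cube. *Australas. J. Combin.* 10, 1994.
- A. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory A*, 1988.
- J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inform. Theory*, 2018.
- V. Wei. Generalized Hamming weights for linear codes. *IEEE Trans. Inform. Theory*, 1991.
- H. Zhang, M. Slawski and P. Li. The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors. arXiv:1909.02496, 2019.
- T. Zhang, G. Chen and F. Chen. When do neural networks learn world models? *ICML*, 2025. arXiv:2502.09297.
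- Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy and K. Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026.

## A. Related Work

**World models.** The objective (1), Lemma C.1, the averaging argument in Section C.3 and the three-dimensional case of $\tau$ come from Zhang et al. (2025). The closest later result we know is by Gutheil et al. (2026). They recover categorical latents from linear tasks whose task matrix has full rank, which is analogous to our case $k=1$. Zheng et al. (2026) study task-relevant representations, and Klindt et al. (2026) obtain linear identifiability for Gaussian latents from their dynamics. Both use different assumptions and objectives from ours.

**Unlabeled sensing.** Recovering $\psi$ amounts to recovering a permutation from shuffled linear measurements. That problem has been studied mainly for random measurement matrices (Unnikrishnan et al., 2018; Zhang, Slawski and Li, 2019). Our matrix is fixed and has many symmetries.

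**Symmetries of the cube.** It is classical that the automorphisms of the Reed–Muller code of order $1\le k\le d-2$ are affine (MacWilliams and Sloane, 1977). This is the case of zero defect in Lemma C.5. We know of no earlier stability version. Miller and Perkel (1994) found the even/odd dichotomy for automorphisms of powers of the cube graph; see also De Winter and Korb (2014). The step on Hamming balls in Lemma C.7 is a special case of their result, proved here for completeness.

**Ranks of point sets.** The rank bound in Lemma C.2 is known (Wei, 1991; Keevash and Sudakov, 2005; Ben-Eliezer et al., 2012; Golovnev et al., 2024). Lemmas C.3 and C.4 describe the sets that nearly attain it. The argument that popular differences form a subgroup is standard in additive combinatorics and goes back to Fournier (1977). Lemma 3.3(ii) is Odlyzko's (1988) argument. Our weighted union bound is an Occam argument in the sense of Blumer et al. (1987).

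## B. Preliminaries

We identify $\mathcal Z$ with $\{0,1\}^d=\mathbb F_2^d$ through $z_j=(-1)^{w_j}$. Every real function on the cube has a unique expansion $f=\sum_Sc_Sw^S$ with $w^S=\prod_{j\in S}w_j$. Its *monomial coefficients* are
$$c_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(\mathbf 1_U).\tag{3}$$
The map $f\mapsto(c_S)$ is triangular with unit diagonal. It sends integer-valued functions to integer vectors, and $|c_S|\le2^{|S|}\|f\|_\infty$. The $w^S$ with $|S|\le k$ form a basis of $\mathcal F_k$, and so do the parities $\chi_S=\prod_{j\in S}z_j$ with $|S|\le k$.

The Reed–Muller code $\mathrm{RM}^d_k$ consists of the functions $\mathbb F_2^d\to\mathbb F_2$ of degree at most $k$ over $\mathbb F_2$. It is zero for $k<0$, and it is invariant under affine changes of coordinates. For $B\subseteq\mathbb F_2^d$, let $r_k(B)$ be the dimension of its restriction to $B$. A *flat* is an affine subspace. For a subspace $U$, we write $B/U$ for the image of $B$ in $\mathbb F_2^d/U$.

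We use two classical facts.

- **Harris's inequality** (Harris, 1960). Coordinatewise nonincreasing functions $F,G$ on $\{0,1\}^s$ satisfy $\mathbb E[FG]\ge\mathbb E F\cdot\mathbb E G$ under the uniform measure.
- **Brunn's principle.** Among parallel sections of an origin-symmetric convex body, the section through the origin has the largest volume.

## C. Proofs

### C.1 Technical Lemmas

**Lemma C.1** (Zhang et al., 2025). Every function on $\mathcal X$ has degree at most $d$.

*Proof.* Since $|\mathcal X|=2^d$, any $d+1$ coordinates omit some sign pattern on $\mathcal X$. The indicator of that pattern vanishes on $\mathcal X$, which expresses the product of those coordinates through terms of lower degree. Repeating this removes all monomials of degree above $d$. ∎

Let $\mathrm{wt}(t)$ be the number of ones in the binary expansion of $t$, and put
$$\mu_k(u)=|\{0\le t<u:\mathrm{wt}(t)\le k\}|.$$

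**Lemma C.2.** For every integer $k$:

(a) $\mu_k(u)+\mu_{k-1}(v)\ge\mu_k(u+v)$ for $u\ge v\ge0$. In particular, $\mu_k$ is subadditive.

(b) Let $a\ne0$ and $B'=B/\langle a\rangle$. Let $B''\subseteq B'$ consist of the cosets contained in $B$. Then $r_k(B)\ge r_k(B')+r_{k-1}(B'')$.

(c) $r_k(B)\ge\mu_k(|B|)$.

*Proof.* (a) We induct on $u+v$. The cases $v=0$ and $u=v=1$ are immediate. Splitting by the last binary digit gives $\mu_k(u)=\mu_k(\lceil u/2\rceil)+\mu_{k-1}(\lfloor u/2\rfloor)$. By induction, the left side of (a) is therefore at least
$$\mu_k(\lceil u/2\rceil+\lceil v/2\rceil)+\mu_{k-1}(\lfloor u/2\rfloor+\lfloor v/2\rfloor).$$
This equals $\mu_k(u+v)$ unless $u$ and $v$ are both odd. In that case, with $u+v=2h$, it equals $\mu_k(h+1)+\mu_{k-1}(h-1)$. Since $\mathrm{wt}(h)\le\mathrm{wt}(h-1)+1$, this is at least $\mu_k(h)+\mu_{k-1}(h)=\mu_k(2h)$.

(b) Choose coordinates with $a=e_1$. On $\mathrm{RM}_k^d|_B$, consider the linear map $g\mapsto(g(0,\cdot)+g(1,\cdot))|_{B''}$. Its kernel contains the restrictions of polynomials not involving $w_1$, which form a space of dimension $r_k(B')$. Taking $g=w_1g'$ shows that its image has dimension at least $r_{k-1}(B'')$.

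(c) Induct on $d$, using (a), (b) and $|B|=|B'|+|B''|$. ∎

In the next two lemmas, $1\le k\le s-1$, $M=2^s$ and $\gamma_s=\binom{s-2}{k-1}/2^{s-2}$. We assume that $B\subseteq\mathbb F_2^d$ and $\eta\ge0$ satisfy
$$|B|=M,\qquad r_k(B)\le\binom s{\le k}+\gamma_s\eta.\tag{4}$$

**Lemma C.3 (A gap for projections).** For every subspace $U$, either $|B/U|\ge M-\eta$ or $|B/U|\le M/2+\eta$.

*Proof.* Let $u=M-|B/U|$. We may assume $u\le M/2$. Pass to the quotient by $U$ one dimension at a time, losing $u_1,u_2,\dots$ points, so that $\sum_ju_j=u$. Lemma C.2 gives
$$r_k(B)\ge\mu_k(M-u)+\sum_j\mu_{k-1}(u_j)\ge\mu_k(M-u)+\mu_{k-1}(u).$$
We have $\mu_k(M)=\binom s{\le k}$ and $\mathrm{wt}(M-1-t)=s-\mathrm{wt}(t)$. Hence
$$\gamma_s\eta\ge e(u):=\sum_{0\le t<u}\xi(t),\qquad\xi(t)=\mathbf 1[\mathrm{wt}(t)\le k-1]-\mathbf 1[\mathrm{wt}(t)\ge s-k].$$
For $t<M/2$ we have $\xi(M/2-1-t)=-\xi(t)$, and therefore $e(u)=e(M/2-u)$.

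For $v\le M/4$, view the integers below $v$ as a subset of $\{0,1\}^{s-2}$. Its indicator is nonincreasing. The function $\xi$ is also nonincreasing, and its mean on $\{0,1\}^{s-2}$ is $\gamma_s$. Harris's inequality gives $e(v)\ge\gamma_sv$. Thus $\min\{u,M/2-u\}\le\eta$. ∎

**Lemma C.4 (Stability for sets).** If (4) holds and $\eta\le M/32$, then some $s$-dimensional flat contains all but at most $8\eta$ points of $B$.

*Proof.* Call a subspace $V$ *good* if $|B/V|\ge M-\eta$. The zero subspace is good, and subspaces of good subspaces are good.

For good $V$, put $B'=B/V$ and $N(a)=|B'\cap(B'+a)|$ for $a\in\mathbb F_2^d/V$. Then $\sum_aN(a)=|B'|^2$. For $a\ne0$ we have $N(a)=2(|B'|-|B'/\langle a\rangle|)$, so Lemma C.3 gives
$$N(a)\le2\eta\ \text{ if }V+\langle a\rangle\text{ is good},\qquad N(a)\ge M-4\eta\ \text{ otherwise}.\tag{5}$$

*Step 1: a maximal good subspace $U$ has codimension $s$.* Its quotient $Q$ has at least $M-\eta>M/2$ elements. Maximality and (5) give $|Q|(M-4\eta)\le M^2$, so $|Q|<2M$. Hence $|Q|=M$. At most $\eta$ cosets of $U$ miss $B$, which has the following consequence.

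$(*)$ A nonzero affine function that is constant on cosets of $U$ equals 1 on at least $M/2-\eta>12\eta$ points of $B$.

*Step 2: approximate equations for $B$.* Let $\lambda$ be a nonzero linear functional on $U$. Apply (5) to the good subspace $V=\ker\lambda$, whose quotient has $2M$ elements. Put $P=\{a:N(a)\ge M-4\eta\}$.

For $a\in P$ we have $|B'\setminus(B'+a)|\le4\eta$. So $a,a'\in P$ implies $N(a+a')\ge M-9\eta>2\eta$, and (5) shows that $P$ is a subspace. Moreover,
$$(M-\eta)^2\le|P|M+2M\cdot2\eta,\qquad|P|(M-4\eta)\le M^2.$$
These give $M/2<|P|<2M$, so $P$ is a hyperplane.

Suppose its two cosets contain $m_0\ge m_1$ points of $B'$. Then
$$M(M-4\eta)\le\sum_{a\in P}N(a)=m_0^2+m_1^2\le Mm_0.$$
Thus some nonzero affine function $\alpha_\lambda$ on $\mathbb F_2^d$ is constant on cosets of $\ker\lambda$ and vanishes on all but $4\eta$ points of $B$. Its linear part restricts on $U$ to $0$ or to $\lambda$, and $(*)$ excludes $0$.

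*Step 3: combining the equations.* Put $\alpha_0=0$. The function $\alpha_\lambda+\alpha_{\lambda'}+\alpha_{\lambda+\lambda'}$ is constant on cosets of $U$ and equals 1 on at most $12\eta$ points of $B$. By $(*)$ it is zero. So $\lambda\mapsto\alpha_\lambda$ is linear, and the linear parts of the $\alpha_\lambda$ form a space of dimension $\dim U=d-s$. Their common zero set $H$ is therefore an $s$-dimensional flat.

At each point outside $H$, exactly half of the $\alpha_\lambda$ equal 1. Averaging over $\lambda$ gives $|B\setminus H|\le8\eta$. ∎

For an injection $\phi:\mathbb F_2^\ell\to\mathbb F_2^d$, define its *defect* by
$$\mathrm{def}_k(\phi)=\dim\big(\mathrm{RM}_k^d\circ\phi+\mathrm{RM}_k^\ell\big)-\dim\mathrm{RM}_k^\ell.$$

**Lemma C.5 (Stability of Reed–Muller automorphisms).** Let $1\le k\le\ell-2$ and $\mathrm{def}_k(\phi)\le c$. Then $\phi$ agrees with an affine map at all but at most $24c\,2^\ell/\binom{\ell-3}{k-1}$ points.

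*Proof.* Put $\eta=c\,2^{\ell-2}/\binom{\ell-3}{k-1}$. The claimed bound is $96\eta$, so we may assume $\eta<2^\ell/96$.

For any $s$-dimensional flat $P\subseteq\mathbb F_2^\ell$, restriction to $P$ gives $r_k(\phi(P))\le\binom s{\le k}+c$. For $s\in\{\ell-1,\ell\}$ we have $c\le\gamma_s\eta$ and $\eta\le2^s/32$. Lemma C.4 therefore gives:

- an $\ell$-dimensional flat $H$ containing all but $8\eta$ points of $\phi(\mathbb F_2^\ell)$;
- for each nonzero linear functional $\lambda$ on $\mathbb F_2^\ell$, an $(\ell-1)$-dimensional flat $H_\lambda$ containing all but $8\eta$ points of $\phi(\ker\lambda)$.

Since $|H\cap H_\lambda|\ge2^{\ell-1}-16\eta>2^{\ell-2}$, we have $H_\lambda\subset H$.

Redefine $\phi$ at the points it sends outside $H$ to obtain a bijection $\phi':\mathbb F_2^\ell\to H$. Let $\alpha_\lambda$ be the affine function on $H$ with zero set $H_\lambda$, and let $\alpha_0=0$. The sets $H_\lambda$ and $\phi'(\ker\lambda)$ have equal size and share all but $8\eta$ of their points. So $\alpha_\lambda$ and $\lambda\circ\phi'^{-1}$ differ at no more than $16\eta$ points.

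It follows that the affine function $\alpha_\lambda+\alpha_{\lambda'}+\alpha_{\lambda+\lambda'}$ is nonzero at no more than $48\eta<2^{\ell-1}$ points, and so it is zero. Hence there is an affine map $\alpha:H\to\mathbb F_2^\ell$ with $\alpha_\lambda=\lambda\circ\alpha$ for all $\lambda$.

Averaging over $\lambda$ shows that $\alpha$ and $\phi'^{-1}$ differ at no more than $32\eta<2^{\ell-1}$ points. The image of $\alpha$ then has more than $2^{\ell-1}$ points, so $\alpha$ is bijective. Finally, $\phi$ agrees with $\alpha^{-1}$ outside at most $40\eta$ points. ∎

*Remark.* The lemma is optimal up to its constant, for all $k$ and $\ell$. Consider the bijection that replaces $w_1$ by $w_1+w_2w_3$. Among monomials of degree at most $k$, it sends above degree $k$ exactly those $w_1w^S$ with $S\subseteq\{4,\dots,\ell\}$ and $|S|=k-1$. Its defect is thus $\binom{\ell-3}{k-1}$, and it differs from every affine map on at least a quarter of the points.

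We now return to real polynomials. For an injection $\phi:\mathbb F_2^\ell\to\mathcal Z$ and $0\le j\le k$, let $c_{k,j}(\phi)$ be the codimension in $\mathcal F_k$ of $\{f\in\mathcal F_k:\deg(f\circ\phi)\le j\}$.

**Lemma C.6.** We have $c_{k,k}(\phi)\ge\mathrm{def}_k(\phi)$ and $c_{k,j}(\phi)\ge\binom\ell{\le k}-\binom\ell{\le j}$.

*Proof.* The number $c_{k,j}(\phi)$ is the rank of the integer matrix that lists the monomial coefficients of order above $j$ of the functions $w^S\circ\phi$, $|S|\le k$. Reduction modulo 2 cannot increase rank. The reduced matrix has rank
$$\dim(\mathrm{RM}_k^d\circ\phi+\mathrm{RM}_j^\ell)-\binom\ell{\le j}.$$
For $j=k$ this is the defect. The second claim follows because $\dim(\mathrm{RM}_k^d\circ\phi)\ge\binom\ell{\le k}$ by Lemma C.2(c). ∎

Let $G_k$ be the group of bijections $T$ of $\mathcal Z$ with $\mathcal F_k\circ T=\mathcal F_k$. Clearly $\mathcal B\subseteq G_k$, and $G_d$ contains every bijection.

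**Lemma C.7 (Symmetries).** Let $d\ge3$.

(a) If $1\le k\le d-2$, then $G_k\subseteq\mathcal B^+$.

(b) If $k$ is even, then $\mathcal B^+\subseteq G_k$. If $k\le d-1$ is odd, then $\mathcal B^+\cap G_k=\mathcal B$.

(c) $G_{d-1}=\{T:\chi_{[d]}\circ T=\pm\chi_{[d]}\}$.

*Proof.* Identify $S\subseteq[d]$ with whichever of $S$ and $S\cup\{0\}$ has even size. This identification is linear over $\mathbb F_2$. An element of $\mathcal B^+$ with permutation $\sigma$ sends $\chi_E$ to $\pm\chi_{\sigma(E)}$ for each even set $E\subseteq\{0,\dots,d\}$.

(a) Let $T\in G_k$. By Lemmas C.5 and C.6 with $c=0$, the map $T$ is affine over $\mathbb F_2$. So $\chi_S\circ T=\pm\chi_{L(S)}$, where $L$ is an invertible linear map that preserves the ball $\Gamma=\{S\subseteq[d]:|S|\le k\}$.

The number $|\Gamma\cap(\Gamma+v)|$ is invariant under $L$ and depends only on $t=|v|$. Call it $I(t)$. Add a new coordinate to $v$, and pair up the sets that differ only in that coordinate. This gives, for $v\subseteq[d-1]$ of size $t$,
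$$I(t)-I(t+1)=|\{S\subseteq[d-1]:|S|=|S+v|=k\}|.$$
The right side equals $\binom{d-1}k$, $0$ and $2\binom{d-3}{k-1}$ for $t=0,1,2$ respectively. Hence
$$I(0)>I(1)=I(2)>I(3)\ge\dots\ge I(d).$$
So $L$ permutes the sets of size 1 or 2, which under our identification are the edges of the complete graph on $\{0,\dots,d\}$.

Two distinct edges sum to an edge exactly when they meet. The images of the $d$ edges $\{0,j\}$ therefore meet pairwise. They are linearly independent, so they contain no triangle and must form a star. Thus $L$ is induced by a permutation of $\{0,\dots,d\}$, and $T\in\mathcal B^+$.

(b) The degree of $\chi_E$ is $|E\setminus\{0\}|$. For even $k$, this is at most $k$ exactly when $|E|\le k$, and $\sigma$ preserves that condition. For odd $k\le d-1$ and $\sigma(0)\ne0$, choose $E$ of size $k+1$ containing $0$ but not $\sigma^{-1}(0)$. Then $\chi_E$ has degree $k$, while $\chi_{\sigma(E)}$ has degree $k+1$.

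(c) Bijections act orthogonally on functions, and $\mathcal F_{d-1}$ is the orthogonal complement of $\chi_{[d]}$. ∎

### C.2 Proof of Lemma 3.3

Part (i) holds because proper subspaces have measure zero. For (ii), on a subspace of codimension $c$, some $c$ coefficients are determined by the others. Conditioning on the others gives the bound.

For (iii), put $D=D_k$, $L=2^b$ and $r_0=(L-1)/2$. Measure volume on $\mathcal F_k$ in monomial coefficients, and let $v$ be the volume of $\{f\in\mathcal F_k:\|f\|_\infty\le1\}$. Let $\Lambda(r)$ be the number of integer-valued $f\in\mathcal F_k$ with $\|f-r_0\|_\infty\le r$, so that $|\Omega_k|=\Lambda(r_0)$.

By (3), the integer-valued functions are exactly those with integer monomial coefficients. Changing each coefficient by at most $1/2$ changes each value by at most $D/2$. Considering the unit cubes centered at lattice points therefore gives, for $r\ge D/2$,
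$$v(r-D/2)^D\le\Lambda(r)\le v(r+D/2)^D.\tag{6}$$

Let $W$ have codimension $c\ge1$. Choose $c$ basis monomials that are independent modulo $W$, and put $J=\lfloor L/(8D^2)\rfloor\ge L/(16D^2)$. Add to each member of $W\cap\Omega_k$ every combination of these monomials with coefficients in $\{0,\dots,J-1\}$. The resulting functions are all distinct, and they are counted by $\Lambda(r_0+D(J-1))$. Since $r_0-D/2\ge L/4$, (6) gives
$$J^c\,\frac{|W\cap\Omega_k|}{|\Omega_k|}\le\Big(1+\frac{DJ}{r_0-D/2}\Big)^D\le e^{1/2}<2.$$
Hence $\Pr[f\in W]\le(2/J)^c\le(32D^2/L)^c$. ∎

### C.3 Proof of Theorem 4.1

For distinct $a,a'\in A$, the set $\Omega_k$ contains the constant $a$ and every function $a+(a'-a)w^S$ with $|S|\le k$. So $\Omega_k$ spans $\mathcal F_k$. In particular, almost surely the $f_i$ eventually separate the points of $\mathcal Z$. From then on, every feasible $T=\Phi\circ\psi$ is a bijection, and $g_i=f_i\circ T^{-1}$.

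The sets $\Omega_k\circ T^{-1}$ and $\Omega_k$ have equal size. Every member of the first that is not in the second has degree above $k$. So composition with $T^{-1}$ strictly increases the mean degree over $\Omega_k$, unless the two sets coincide. Because $\Omega_k$ spans $\mathcal F_k$, they coincide exactly when $T\in G_k$.

There are finitely many $T$, and the encoder costs at most $d^2$ by Lemma C.1. By the strong law of large numbers, every minimizer eventually has $T\in G:=\bigcap_{k\in K}G_k$. Lemma C.7 now gives (i) and (ii).

For (iii), we first find $T_0\in G\setminus\mathcal B$. If $K$ has no odd element below $d$, take $T_0=\tau$. If $K\subseteq\{d-1,d\}$, let $T_0$ exchange two points of equal parity. This map fixes more than half of $\mathcal Z$, which no nonidentity element of $\mathcal B$ does.

The observed tasks have the same law under $\psi$ and under $\psi'=\psi\circ T_0$. No $\Phi$ satisfies both $\Phi\circ\psi\in\mathcal B$ and $\Phi\circ\psi'\in\mathcal B$. The two success probabilities therefore sum to at most 1. ∎

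### C.4 Proof of Theorem 4.2

Put $\theta=2^{-\beta/2}$ and $\delta'=\delta/(3d)$. In Steps 1 and 2 we fix $k\in K$ and write $\ell=\ell_k\ge4$. There, sums over $i$ run over the tasks with $k_i=k$, and $\phi$ ranges over injections $\mathbb F_2^\ell\to\mathcal Z$. The spread assumption gives
$$\Pr[\deg(f_i\circ\phi)\le j]\le2^{-\beta c_{k,j}(\phi)}\qquad(0\le j\le k).\tag{7}$$

**Step 1: most tasks detect every local violation.** Suppose $k\le d-2$ and $c_{k,k}(\phi)=c\ge1$. By Lemmas C.5 and C.6, $\phi$ is described by an affine map together with a list of $\lfloor24c\rho_k\rfloor$ point–value pairs, with repetitions allowed. So there are at most $2^{cE}$ such maps, where
$$E=d(\ell+1)+48d\rho_k.$$

Fix one of them. Let $Y_\phi=\sum_i\mathbf 1[\deg(f_i\circ\phi)\le k]$ and $x=\theta^c$. By (7), independence, and $1-x\le\ln(1/x)$,
$$\mathbb E\,x^{-Y_\phi}\le\big(1+x^2(x^{-1}-1)\big)^{n_k}\le x^{-xn_k}.$$
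Since $x\le\theta$, Markov's inequality gives $\Pr[Y_\phi>\theta n_k+u]\le2^{-\beta cu/2}$. Take $u=\frac2\beta(E+1+\log\frac1{\delta'})$. The union bound over $c$ and $\phi$ is then at most $\sum_{c\ge1}2^{-c}\delta'=\delta'$. Outside an event of that probability,
$$Y_\phi\le\theta n_k+\frac2\beta\Big(E+1+\log\frac1{\delta'}\Big)\quad\text{whenever }c_{k,k}(\phi)\ge1.\tag{8}$$

**Step 2: no relabeling saves much degree.** Now let $k\in K$ be arbitrary, and put
$$a=\min_{1\le t\le k}\ \frac1t\sum_{j=k-t+1}^k\binom\ell j.$$
Always $a\ge1$. If $k<d$, then $k<\ell$, and so $a\ge\ell\ge4$.

The running averages of a unimodal sequence are unimodal, so the minimum occurs at $t=1$ or $t=k$. At $t=1$, the average is $\binom\ell k\ge2^\ell/\rho_k$. At $t=k$, the sum includes all $1\le j<\ell/2$, because $\ell\le2k+2$. A central binomial coefficient is at most $\frac382^\ell$ for $\ell\ge4$, so this sum is at least $\frac5{16}2^\ell-1\ge2^\ell/4$. Therefore
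$$2^\ell/a\le\rho_k+4k.$$

Let $t_i(\phi)=\max\{0,\,k-\deg(f_i\circ\phi)\}$ and $x=\theta^a$. By (7) and Lemma C.6, $\Pr[t_i(\phi)\ge t]\le x^{2t}$ for all $t\ge1$. Hence
$$\mathbb E\,x^{-t_i(\phi)}\le1+\sum_{t\ge1}(x^{-t}-x^{1-t})x^{2t}=1+x.$$
Markov's inequality gives
$$\Pr\Big[\sum_it_i(\phi)>\frac{x\,n_k}{\ln(1/x)}+u\Big]\le2^{-\beta au/2}.$$
Since $\beta\ge1$, we have $x/\ln(1/x)\le3\theta^a/a\le\omega_k\theta$, where $\omega_k=1/3$ for $k<d$ and $\omega_d=3$. There are at most $2^{d2^\ell}$ maps $\phi$. So outside an event of probability $\delta'$,
$$\sum_it_i(\phi)\le\omega_k\theta n_k+\frac2\beta\Big(d(\rho_k+4k)+\log\frac1{\delta'}\Big)\quad\text{for all }\phi.\tag{9}$$

**Step 3: the tasks separate points.** For $z\ne z'$, the spread assumption gives
$$\Pr[f_i(z)=f_i(z')]\le2^{-\beta}.\tag{10}$$
Condition (2) implies $\beta n\ge100(d+\log\frac1\delta)$. So the probability that some pair is separated by no task is at most $4^d2^{-\beta n}\le\delta/3$.

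**Step 4: comparing costs.** With probability at least $1-\delta$, the tasks separate points, and (8) and (9) hold for all the relevant $k$. This event does not involve $\psi$, and we assume it from now on. Every feasible $T=\Phi\circ\psi$ is then a bijection, and $g_i=f_i\circ T^{-1}$.

Suppose $T\notin\mathcal B$, and let $k\in K$ be odd with $k\le d-2$. By Lemma C.7, there is an $f\in\mathcal F_k$ with $\deg(f\circ T^{-1})>k$. Choose $k+1$ variables that occur together in a monomial of $f\circ T^{-1}$. The iterated difference in these variables is a nonzero polynomial, so it is nonzero at some point. Hence $f\circ T^{-1}$ has degree $k+1$ on some $(k+1)$-dimensional subcube. Enlarge that subcube to dimension $\ell_k$, and let $\phi_k$ be the restriction of $T^{-1}$ to it. Then $c_{k,k}(\phi_k)\ge1$.

For every other $k\in K$, let $\phi_k$ be the restriction of $T^{-1}$ to any subcube of dimension $\ell_k$.

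Restriction to a subcube does not increase degree, so $\deg g_i\ge\deg(f_i\circ\phi_{k_i})$. Consequently
$$\sum_{i=1}^n(\deg g_i-k_i)\ \ge\ n_{\rm odd}-\sum_{\substack{k\in K\text{ odd}\\k\le d-2}}Y_{\phi_k}-\sum_{i=1}^nt_i(\phi_{k_i}).$$
In (8) and (9), the terms containing $\theta$ sum over $k$ to at most $\theta(\frac43n+2n_d)$. Using $\ell+1\le5k$ and $\log(3d)\le d$, the other terms for a given $k$ sum to at most
$$\frac2\beta\Big(12dk+49d\rho_k+2\log\frac1\delta\Big)\le\frac{100}\beta\Big(d(k+\rho_k)+\log\frac1\delta\Big).$$
By (2), it follows that $\sum_i(\deg g_i-k_i)>d^2-d$.

Each $\Phi_j$ is nonconstant, so this encoder costs at least $d$. The total cost therefore exceeds $d^2+\sum_ik_i$. By Lemma C.1, the feasible solution $(\psi^{-1},f_1,\dots,f_n)$ costs at most $d^2+\sum_ik_i$. So $\Phi$ is not a minimizer.

For the last assertion, suppose $T\notin\mathcal B^+$. Lemma C.7(a) gives $T\notin G_k$ for every $k\le d-2$. The same argument then applies with all these degrees in place of the odd ones. ∎

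### C.5 Proofs of Theorem 4.3 and Corollary 4.4

*Theorem 4.3.* On $\{\pm1\}^d$, define
$$\iota(x)=\prod_{j=2}^d\frac{1+x_j}2,\qquad\Phi_0(x)=\big(x_1(1-2\iota(x)),\,x_2,\dots,x_d\big).$$
The map $\Phi_0$ is a bijection, and its encoder cost is $2d-1$. Define $\psi$ by $\psi^{-1}=\tau\circ\Phi_0$. The coordinates of $\psi^{-1}$ are $x_1(1-2\iota)$ and $x_1(x_j-2\iota)$ for $j\ge2$. All of them have degree $d$, since $d\ge3$. So every solution that learns the world model costs exactly $d^2+\sum_i\deg f_i$.

The encoder $\Phi_0$ is feasible with heads $f_i\circ\tau$. By Lemma C.7(b), composition with $\tau$ does not increase an even degree, and it increases an odd degree by at most 1. This solution therefore costs less than
$$2d-1+(d-1)^2+\sum_i\deg f_i=d^2+\sum_i\deg f_i.\qquad∎$$

*Corollary 4.4.* We combine Theorem 4.2 with Lemma 3.3.

For (i), let $\beta\to\infty$ and then $\delta\to0$.

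In the remaining cases, $d(k+\rho_k)=O(d^2)$, and we take $\delta=2^{-d^2}$. For (ii), use $\beta=1$ and $\frac43\cdot2^{-1/2}<0.95$. For (iii), we have $\beta\to\infty$, so the right side of (2) is $(1+o(1))d^2$.

For (iv), condition on the degrees. The sum in (2) is $O(d^3)$ and $\beta/d\to\infty$, so the right side is again $(1+o(1))d^2$. By binomial concentration, $n_{\rm odd}\ge(1+\varepsilon/2)d^2$ with probability $1-o(1)$.

The converse for (iii) is immediate from Theorem 4.3. For (iv), a $k$-degree task has degree below $k$ with probability at most $2^{-\beta}$. So each $\deg f_i$ is odd with probability at most $q+o(1)$. Among $(1-\varepsilon)d^2/q$ tasks, fewer than $(d-1)^2$ have odd degree with probability $1-o(1)$, and Theorem 4.3 applies. ∎

### C.6 Proofs of Theorem 4.5 and Corollary 4.6

*Theorem 4.5.* Put $N=2^d$. Fix $k<d$, write $R=R_k$, and keep the notation $D,L,v$ of Section C.2.

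In monomial coefficients, the set of all functions with $\|f\|_\infty\le1$ is an origin-symmetric convex body of volume $2^N$. Every coordinate is bounded by $N$ on it, and its section by $\mathcal F_k$ has volume $v$. Brunn's principle gives $2^N\le v(2N)^R$, that is, $v\ge2^DN^{-R}$. Using (6) and $D(D+1)\le L/2$, we get
$$|\Omega_k|\ge N^{-R}(L-1-D)^D\ge\tfrac12N^{-R}L^D.$$
Hence
$$L^N/|\Omega_k|\le2^{(b+d+1)R_k}.$$
This also holds for $k=d$, where both sides equal 1.

By averaging, we may assume that the learner is deterministic. There are at most $L^{Nn}$ possible tuples of observed tables. For each tuple, at most $|\mathcal B|=2^dd!$ maps $\psi$ make the learner's output correct. A tuple together with $\psi$ determines all the $f_i$, so each such pair has probability at most $1/(N!\prod_i|\Omega_{k_i}|)$. The success probability is therefore at most
$$\frac{2^dd!}{N!}\prod_i\frac{L^N}{|\Omega_{k_i}|}.$$
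To finish, use $\log N!\ge(d-1.45)N$ and $\log(2^dd!)\le0.55N$, the latter valid for $d\ge4$. ∎

*Corollary 4.6.* The lower bound combines Theorems 4.3 and 4.5. For the upper bound, apply Theorem 4.2 with $\ell_k=d$ and $\beta=b-2d-5$, which is at least $b/4$ for large $d$.

To compare the two bounds, note that
$$\frac{\binom d{k+1}}{\binom{d-3}{k-1}}=\frac{d(d-1)(d-2)}{k(k+1)(d-k-1)}\le\frac{4d}{d-k-1},\qquad1\le\frac{R_k}{\binom d{k+1}}\le\min\Big\{d-k,\ \frac k{2k-d}\Big\}.$$
The last inequality holds because $R_k$ is a sum of $d-k$ terms whose successive ratios are at most $(d-k)/k$. Thus $R_k/\binom{d-3}{k-1}\le8d$. If $k/d\to\alpha\in(1/2,1)$, then $R_k$, $\binom{d-3}{k-1}$ and $\binom dk$ are within constant factors of one another. ∎

### C.7 Proof of Theorem 4.7

The solution $(\psi^{-1},f_1,\dots,f_n)$ remains feasible. Every feasible solution satisfies $\|g_i\circ T-f_i\|_\infty\le2\varepsilon$, where $T=\Phi\circ\psi$. Let $\widetilde{\deg}\,u$ be the least degree of a function within $2\varepsilon$ of $u$ in the sup norm. We repeat Section C.4 with $\widetilde{\deg}(f_i\circ\phi)$ in place of $\deg(f_i\circ\phi)$, leaving the numbers $c_{k,j}(\phi)$ unchanged. Three points need checking.

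*Inequality (7).* Suppose $\widetilde{\deg}(f_i\circ\phi)\le j$. By (3), every monomial coefficient of $f_i\circ\phi$ of order above $j$ has absolute value at most $2^{\ell+1}\varepsilon$. These coefficients are obtained from the Fourier coefficients of $f_i$ by an integer matrix of rank $c=c_{k,j}(\phi)$. Choose a nonsingular $c\times c$ submatrix. Its determinant is a nonzero integer, so it has absolute value at least 1.

Condition on the Fourier coefficients outside the chosen columns. The other $c$ coefficients have joint density at most 1, and they must lie in a set of volume at most $(2^{\ell+2}\varepsilon)^c\le2^{-\beta c}$. This proves (7).

*Inequality (10).* If $T(z)=T(z')$ with $z\ne z'$, then $|f_i(z)-f_i(z')|\le4\varepsilon$ for every $i$. This difference is a nonzero integer linear form in the Fourier coefficients. For each $i$, the event therefore has probability at most $8\varepsilon\le2^{-\beta}$.

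*Step 4.* If $\phi$ is the restriction of $T^{-1}$ to a subcube, then on that subcube $g_i$ is within $2\varepsilon$ of $f_i\circ\phi$. Hence $\deg g_i\ge\widetilde{\deg}(f_i\circ\phi)$.

The rest of the proof is unchanged. The good event depends only on the $f_i$, so it covers every choice of the adversary. ∎
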